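# Minimax estimation of the memory of trawl processes: small jumps determine the rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlations of a discrete time trawl process with a Lévy seed do not depend on the seed. We show that the best rate for estimating its long memory parameter does, and we compute it. Let $\alpha\in(1,2)$ be the trawl exponent, $\beta>0$ the second order index of the trawl sequence and $p\in[0,2]$ the activity index of the seed. The minimax rate from $n$ observations is $n^{-\rho+o(1)}$, where
$$\rho=\frac{\beta}{2\beta+\max(1,\alpha-p/2)}.$$
It moves continuously from the rate of tail index estimation, at $p=0$, to the Gaussian semiparametric rate, which is reached at $p=2(\alpha-1)$. One non-linear estimator attains it without knowledge of $\beta$, $p$ or the seed. The lower bound holds even when the seed is known up to its drift. In contrast, as soon as the seed has jumps, the signal to noise ratio of every quadratic statistic corresponds to $p=0$ at best.

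*Keywords:* trawl processes; long memory parameter; minimax rates; Blumenthal–Getoor index

*MSC:* 62M10; 62G20; 60G51

## 1 Introduction

Let $(\gamma_k)_{k\in\mathbb Z}$ be independent copies of a Lévy process $\gamma$ with finite variance, the *seed*. Let $a=(a_j)_{j\ge0}$ be non-increasing and summable. The *discrete time trawl process* of [3] is
$$X_t=\sum_{j\ge0}\gamma_{t-j}(a_j),\qquad t\in\mathbb Z. \tag{1}$$
Its covariance at lag $k$ is $\operatorname{Var}\gamma(1)\sum_{j\ge k}a_j$. If $a_j$ decays like $j^{-\alpha}$ with $1<\alpha<2$, then $X$ is long range dependent with memory parameter $d=1-\alpha/2$. Estimating $d$ and estimating $\alpha$ are thus the same problem.

Doukhan, Roueff and Rynkiewicz [4] prove that a broadband Whittle estimator of $d$ is consistent for a wide class of seeds. They give no rate for it, and they expect finer results to depend on the seed. Our aim is to find the best possible rate and the feature of the seed that governs it.

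Let $\sigma^2$ be the Gaussian variance of $\gamma$, let $\nu$ be its Lévy measure, and put
$$V(s)=\frac{\sigma^2}{s^2}+\int\Big(\frac{x^2}{s^2}\wedge1\Big)\nu(dx),\qquad b_\ell=a_{\ell-1}-a_\ell .$$
We fix $K\ge2$ and use the following assumptions.

**(A-1)** We have $\operatorname{Var}\gamma(1)\le K$ and $V(s)\le Ks^{-p}\ln(\mathrm e/s)$ for $0<s\le1$. Moreover, one of the following holds.

- (a) $0\le p<2$, and $\nu(dx)\ge K^{-1}|x|^{-1-p}dx$ on $(0,1/K)$ or on $(-1/K,0)$.
- (b) $p=2$ and $\sigma^2\ge1/K$.
- (c) $p=0$, $\nu(\mathbb R)\le K$ and $\nu(|x|>1/K)\ge1/K$.

**(A-2)** The sequence $a$ is non-increasing and tends to $0$. For some $c_a\in[1/K,K]$,
$$|\ell^{1+\alpha}b_\ell-c_a|\le K\ell^{-\beta},\qquad \ell\ge1 .$$

Thus $p$ is the Blumenthal–Getoor index, with $p=2$ when there is a Brownian component. If $p<2$ then $\sigma=0$. The drift is unrestricted. We denote by $\mathcal M(\alpha,\beta,p)$ the set of pairs $(\gamma,a)$ satisfying (A-1) and (A-2).

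Two rates are classical in related problems.

- For Gaussian series, Giraitis, Robinson and Samarov [7] show that the optimal rate is $n^{-\beta/(2\beta+1)}$, with $\beta$ the second order index of the spectral density. See also [16].
- For the tail index of an i.i.d. sample whose density has the form in (A-2), Hall and Welsh [9] find the slower rate $n^{-\beta/(2\beta+\alpha)}$.

The work closest to ours is that of Faÿ, Roueff and Soulier [5] on the infinite source Poisson process, which corresponds to a compound Poisson seed. Their wavelet estimator has the second rate, with $\beta$ the second order index of the wavelet variance. For discrete observations $\beta$ is replaced by $\beta\wedge(2-\alpha)$. They leave the optimal rate open. Sauri and Veraart [15] estimate the trawl function itself from high frequency data. We know of no earlier minimax result for the memory parameter under seeds with infinitely many jumps.

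We prove that the optimal rate is $n^{-\rho+o(1)}$ with
$$\rho=\frac{\beta}{2\beta+\kappa},\qquad \kappa=\max\Big(1,\alpha-\frac p2\Big). \tag{2}$$
Every $p>0$ therefore gives a polynomial gain over the Hall–Welsh rate. The Gaussian rate holds for all $p\ge2(\alpha-1)$. This threshold differs from the threshold $p=\alpha$ at which the scaling limit of integrated trawl processes changes [8, 17]. A dependence of minimax rates on jump activity is known in high frequency volatility estimation [11], but there more activity makes the problem harder.

The heuristic behind (2) is as follows. The process is a sum of rectangular pulses. About $nH^{-\alpha}s^{-p}$ of them have length of order $H$ and height above $s$. The variance of a quadratic statistic is driven by the $nH^{-\alpha}$ pulses of height of order one. A suitable non-linear filter sees pulses down to the height $H^{-\zeta}$, where
$$\zeta=\frac{\alpha-1}{\bar p}\le\frac12,\qquad \bar p=\max(p,2\alpha-2).$$
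Since $\alpha-p\zeta=\kappa$, it can use $nH^{-\kappa}$ pulses. Balancing $(H^\kappa/n)^{1/2}$ with the bias $H^{-\beta}$ gives (2).

Section 2 states the results and defines the estimator. Section 3 gives examples. Section 4 studies the non-linear filter, and Section 5 contains the remaining proofs. Section 6 lists what is left open.

## 2 Main results

### 2.1 The minimax exponent

Fix $1<\alpha_-<\alpha_+<2$ and put $\theta=\alpha_--1$. Below, $\rho=\rho(\alpha,\beta,p)$ is given by (2).

**Theorem 1.** *There are estimators $\hat\alpha_n=\hat\alpha_n(X_1,\dots,X_n)$ and numbers $\varepsilon_n\to0$, depending only on $K$ and $\alpha_\pm$, such that*
$$\sup_{\alpha\in[\alpha_-,\alpha_+],\ \beta>0,\ p\in[0,2]}\ \ \sup_{(\gamma,a)\in\mathcal M(\alpha,\beta,p)}\mathbb P\big(|\hat\alpha_n-\alpha|>n^{-\rho+\varepsilon_n}\big)\longrightarrow0 .$$

The lower bound holds for each seed separately.

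**Theorem 2.** *Let $\gamma$ satisfy (A-1) with index $p$. Let $\alpha\in(1,2)$, $\beta>0$ and $\varepsilon>0$. Put $\delta=n^{-\rho-\varepsilon}$ and $L_0=\lceil n^{1/(2\beta+\kappa)}\rceil$. Let $a$ and $a'$ be the trawl sequences with increments*
$$b_\ell=\ell^{-1-\alpha},\qquad b'_\ell=\ell^{-1-\alpha}\min\{1,(L_0/\ell)^\delta\}. \tag{3}$$
*For large $n$, they satisfy (A-2) with parameters $(\alpha,\beta)$ and $(\alpha+\delta,\beta)$ respectively. Moreover, there are seeds $\gamma'(t)=\gamma(t)+\mu_nt$ such that the total variation distance between the laws of $(X_1,\dots,X_n)$ under $(\gamma,a)$ and under $(\gamma',a')$ tends to $0$.*

**Corollary 1.** *Let $\alpha\in(\alpha_-,\alpha_+)$ and suppose that $\mathcal M(\alpha,\beta,p)$ is not empty. With the infimum taken over all estimators, the quantity*
$$\inf_{\check\alpha_n}\ \sup_{|\alpha'-\alpha|\le1/\ln n}\ \sup_{(\gamma,a)\in\mathcal M(\alpha',\beta,p)}\mathbb P\big(|\check\alpha_n-\alpha'|>n^{-r}\big)$$
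*tends to $0$ if $r<\rho$, and has lower limit at least $1/2$ if $r>\rho$.*

*Proof.* The first claim follows from Theorem 1 and the continuity of $\rho$. For the second, apply Theorem 2 with $\varepsilon<r-\rho$. The events $\{|\check\alpha_n-\alpha|\le n^{-r}\}$ and $\{|\check\alpha_n-\alpha-\delta|\le n^{-r}\}$ are then disjoint for large $n$. ∎

### 2.2 Second order statistics

By a *quadratic statistic* we mean $\mathcal Q=\sum_{t,u\le n}Q_{tu}X_tX_u$, where $(Q_{tu})$ is a non-zero symmetric matrix with zero row sums. The empirical covariances and integrated periodograms of [4] have this form, and so do empirical wavelet variances.

**Proposition 1.** *Suppose that $0<\int x^4\nu(dx)<\infty$. Define $a,a'$ by (3), with $\delta=n^{-\beta/(2\beta+\alpha)-\varepsilon}$ and $L_0=\lceil n^{1/(2\beta+\alpha)}\rceil$. Then*
$$\sup_{\mathcal Q}\ \frac{(\mathbb E_a\mathcal Q-\mathbb E_{a'}\mathcal Q)^2}{\operatorname{Var}_a\mathcal Q\wedge\operatorname{Var}_{a'}\mathcal Q}\longrightarrow0 .$$

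If $p>0$ and $\varepsilon$ is small, the estimator of Theorem 1 separates these two models with probability tending to one. Note that Proposition 1 concerns two moments only. It is not a minimax bound for arbitrary functions of the periodogram.

### 2.3 Construction of the estimator

Fix an integer $J\ge14/\theta^2$, and put $N=J^2+J+1$ and $D=N(N^2+1)+1$. For large $n$ we define an estimator $\hat\alpha_n^{(J)}$ in four steps. Theorem 1 is obtained by letting $J$ grow slowly.

**Step 1: pilot estimators.** Let $h_n=\lceil\ln n\rceil$, $U_n=(\ln n)^{1/4}$ and
$$\hat G(h,U)=-\frac1U\int_0^U\ln\Big(n^{-1/8}\vee\frac1{n-h}\sum_{t=1}^{n-h}\cos\big(u(X_{t+h}-X_t)\big)\Big)du .$$
Let $\tilde\alpha$ and $\tilde p$ be the projections on $[\alpha_-,\alpha_+]$ and $[0,2]$ of
$$1+\log_2\frac{\hat G(2h_n,1)-\hat G(h_n,1)}{\hat G(4h_n,1)-\hat G(2h_n,1)}\qquad\text{and}\qquad\frac{\ln\hat G(h_n,U_n)}{\ln U_n}.$$
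If an expression is undefined, take the left endpoint. Let $\tilde\kappa,\tilde\zeta$ be the values of $\kappa,\zeta$ at $(\tilde\alpha,\tilde p)$, and set
$$m=\lfloor\tilde\zeta J-3/\theta\rfloor-1,\qquad \omega=\mathbf 1_{\{\tilde\kappa=1\}} .$$
Since $\tilde\zeta\ge\theta/2$, we have $m\ge1$.

**Step 2: local levels.** For a positive multiple $\Lambda$ of $8$, put
$$R=\Lambda/2,\qquad B=\Lambda^J,\qquad H=\Lambda^{J+1},\qquad s=\Lambda^{-m}.$$
The *midmean* of $y\in\mathbb R^R$ is $\operatorname{mid}(y)=\frac2R\sum_{i=R/4+1}^{3R/4}y_{(i)}$, where the $y_{(i)}$ are the order statistics. Its smoothed version is
$$g(y)=\mathbb E\operatorname{mid}\big(y+(s/\Lambda)W\big),$$
where $W$ has i.i.d. coordinates with a fixed $C^\infty$ density supported in $[-1,1]$.

Define $M_j:\mathbb R^{\Lambda^j}\to\mathbb R$ recursively, with $M_0(x)=x$. Cut $x\in\mathbb R^{\Lambda^{j+1}}$ into consecutive blocks $x^{(1)},\dots,x^{(\Lambda)}$ of length $\Lambda^j$. Keep every other block and set
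$$M_{j+1}(x)=g\big(M_j(x^{(1)}),M_j(x^{(3)}),\dots,M_j(x^{(\Lambda-1)})\big).$$
Write $M=M_J$. This is a variant of the remedian of Rousseeuw and Bassett [14].

**Step 3: fit of a bounded variogram.** For $\omega\in\{0,1\}$, fix an even $C^\infty$ function $\varphi_\omega$, non-decreasing on $\mathbb R_+$, with $\varphi_\omega(y)=\omega y^2/2$ for $|y|\le1$ and $\varphi_\omega(y)=1$ for $|y|\ge2$. Put
$$F(x,x')=\varphi_\omega\Big(\frac{M(x)-M(x')}s\Big),\qquad x,x'\in\mathbb R^B .$$
Let $\hat T(h)$ be the average, over $0\le t\le n-h-B$, of
$$F\big((X_{t+1},\dots,X_{t+B}),(X_{t+h+1},\dots,X_{t+h+B})\big),$$
and let $\hat T_i=\hat T(2^iH)$ for $0\le i<2D$.

As in Prony's method, we look for a polynomial that annihilates this sequence. Set
$$\Pi_\alpha(z)=(z-1)\prod_{\substack{1\le k\le N,\ 0\le j\le N^2\\(k,j)\ne(1,0)}}\big(z-2^{-k(\alpha-1)-j}\big),\qquad P_\alpha(z)=(z-2^{1-\alpha})\,\Pi_\alpha(z).$$
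The degree of $P_\alpha$ is $D$. Let $\tau$ be the shift, $(\tau y)_i=y_{i+1}$. Define $\hat\alpha(\Lambda)$ as the smallest minimizer of
$$\alpha'\mapsto\max_{0\le i<D}\big|(P_{\alpha'}(\tau)\hat T)_i\big|$$
over $\alpha'\in[\alpha_-,\alpha_+]$ with $|\alpha'-\tilde\alpha|\le\theta/8$.

**Step 4: choice of the scale.** We use Lepski's rule [12]. For $1\le k<J$, let
$$\Lambda_k=8\big\lceil n^{k/(J^2+J)}\big\rceil,\qquad v_k=n^{\eta+((\tilde\kappa+1/J)k/J-1)/2},\qquad\eta=\frac{15}{\theta J}.$$
Let $\hat k$ be the smallest $k$ such that $|\hat\alpha(\Lambda_k)-\hat\alpha(\Lambda_l)|\le4v_l$ for all $k<l<J$. Set $\hat\alpha_n^{(J)}=\hat\alpha(\Lambda_{\hat k})$.

## 3 Examples

### 3.1 Trawl sequences

For $K$ large enough, the power sequence $a_j=c(j+1)^{-\alpha}$ simulated in [4] satisfies (A-2) with $\beta=1$. The sequence of [3] that produces the ARFIMA$(0,d,0)$ covariance has $b_\ell$ proportional to $\Gamma(\ell-1+d)/\Gamma(\ell+2-d)$. It satisfies (A-2) with $\beta=2$.

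A continuous time trawl process [1] with a non-increasing trawl function $f$, sampled at the integers, has the law of (1) with $a_j=\int_j^{j+1}f$. The usual long memory choice $f(x)=(1+x/c)^{-\alpha}$ gives $\beta=1$.

### 3.2 Seeds

The following seeds satisfy (A-1) for $K$ large enough. For a given trawl sequence they all produce the same correlations.

| Seed | $p$ | $\rho$ when $\beta=1$ |
|---|---|---|
| Poisson, negative binomial, gamma | $0$ | $1/(\alpha+2)$ |
| Inverse Gaussian | $1/2$ | $\min\{1/3,\ 1/(\alpha+7/4)\}$ |
| Normal inverse Gaussian | $1$ | $\min\{1/3,\ 1/(\alpha+3/2)\}$ |
| Tempered stable of index $p$ | $p$ | $\min\{1/3,\ 1/(\alpha+2-p/2)\}$ |
| Any finite variance seed with $\sigma>0$ | $2$ | $1/3$ |

In particular, adding an arbitrarily small Brownian component to a Poisson seed raises the exponent to its Gaussian value.

## 4 Iterated midmeans of a trawl process

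An *interval* is a finite non-empty set of consecutive integers. For $I=\{k,\dots,k+\ell-1\}$, put $\xi_I=\gamma_k(a_{\ell-1})-\gamma_k(a_\ell)$. These variables are independent, $\xi_I$ has the law of $\gamma(b_{|I|})$, and (1) becomes the $L^2$ convergent sum
$$X_t=\sum_{I\ni t}\xi_I . \tag{4}$$

In this section and in Sections 5.1 and 5.2, we assume that $(\gamma,a)\in\mathcal M(\alpha,\beta,p)$ with $\alpha\in[\alpha_-,\alpha_+]$ and $1/J\le\beta\le J$. The positive constants $c,C$, and the meaning of "large", depend only on $K$, $\alpha_\pm$ and $J$.

Assumption (A-1) gives
$$V(u)\ge cu^{-p}\quad(0<u\le1),\qquad V(u)\le C(\ln\Lambda)\,u^{-\bar p}\quad(u\ge\Lambda^{-J}). \tag{5}$$
In case (a), the first bound follows by integrating over $0<|x|<u/K$. For $u\ge1$, the second follows from $V(u)\le K/u^2$.

The first lemma shows that long memory does not affect averages of translation invariant statistics. It uses the "read-$k$" structure of [6].

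**Lemma 1.** *Let $G:\mathbb R^w\to\mathbb R$ be bounded, measurable, and unchanged when one constant is added to all its arguments. Put $G_t=G(X_{t+1},\dots,X_{t+w})$. Then*
$$\operatorname{Var}\Big(\frac1k\sum_{t=0}^{k-1}G_t\Big)\le\frac{2w}k\operatorname{Var}G_0 .$$

*Proof.* The variable $G_t$ depends on $\xi_I$ only if $I$ meets the window $[t+1,t+w]$ without containing it. An endpoint of $I$ then lies in the window. For a given $I$, this happens for at most $2w$ values of $t$.

Enumerate the $\xi_I$, and let $G_t-\mathbb EG_t=\sum_i\Delta_{i,t}$ be the associated decomposition into martingale differences. For each $i$, at most $2w$ of the $\Delta_{i,t}$ are non-zero. By orthogonality and the Cauchy–Schwarz inequality,
$$\operatorname{Var}\sum_tG_t=\sum_i\mathbb E\Big(\sum_t\Delta_{i,t}\Big)^2\le2w\sum_t\operatorname{Var}G_t .\qquad∎$$

For a set $\mathcal L$ of lengths, let $X^{\mathcal L}$ be the sum (4) restricted to $|I|\in\mathcal L$.

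**Lemma 2.** *Let $k\ge1$ be an integer, $\mathcal L\subset(k,\infty)$ and $u>0$. There is a real $\mu$ such that*
$$\mathbb P\Big(\max_{1\le t\le\Lambda k}|X^{\mathcal L}_t-\mu|>u\Big)\le C\Lambda k^{1-\alpha}V(u).$$

*Proof.* The sum $w$ of $b_{|I|}$ over the intervals involved is at most $\sum_{\ell>k}(\ell+\Lambda k)b_\ell\le C\Lambda k^{1-\alpha}$. Split each $\xi_I$ into a drift, the jumps of modulus above $u$, and a centered remainder. The drifts contribute a constant $\mu$ that does not depend on $t$. A large jump occurs with probability at most $wV(u)$.

The remainders have total variance at most $wu^2V(u)$. Their contribution at time $t$ is their sum over $\min I\le t$ minus their sum over $\max I<t$. Both sums have independent centered increments in $t$. By Kolmogorov's inequality, each exceeds $u/2$ in modulus with probability at most $4wV(u)$. ∎

We now bound the fluctuations of $M$. Here $m$ is deterministic, $s=\Lambda^{-m}$, and
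$$q=H^{1-\alpha}V(s).$$

**Lemma 3.** *Let $1\le m\le\zeta J-3/\theta$ and let $\Lambda$ be large. Then $c/H\le q\le\Lambda^{-5}$, and for some real $\mu$,*
$$\mathbb P\big(|M(X_1,\dots,X_B)-\mu|>s/4\big)\le C\Lambda^3q .$$

*Proof.* We have $\bar p\zeta=\alpha-1$ and $\bar p\ge2\theta$. Hence (5) gives $c/H\le q\le C\Lambda^{-6}\ln\Lambda$.

Define $M_j^\circ$ like $M_j$, with $\operatorname{mid}$ in place of $g$. All these maps are monotone and commute with the addition of a constant, so they are 1-Lipschitz for the sup norm. Since $|g-\operatorname{mid}|\le s/\Lambda$, it follows that $|M-M_J^\circ|\le Js/\Lambda$.

*One level.* Consider $R$ i.i.d. variables, each lying in a fixed interval of length $2r$ with probability at least $7/8$. By Hoeffding's inequality, at most $R/4$ of them fall outside it, except with probability $\mathrm e^{-R/32}$. In that case, projecting them on the interval does not change their midmean.

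Changing one projected variable changes the midmean by at most $4r/R$. By the bounded differences inequality [13], the midmean of the projected variables deviates from its mean by more than $x$ with probability at most $2\exp(-Rx^2/(8r^2))$. So the original midmean is within $rR^{-1/2}\ln\Lambda$ of a constant, except with probability
$$\pi_\Lambda=\mathrm e^{-R/32}+2\mathrm e^{-(\ln\Lambda)^2/8}.$$

*Induction.* Let $Y_j$ and $Y'_{j+1}$ be the values of $M_j^\circ$ and $M_{j+1}^\circ$ on initial blocks of $X^{[1,\Lambda^j]}$. No interval of length at most $\Lambda^j$ meets two of the retained sub-blocks. Hence $Y'_{j+1}$ is the midmean of $R$ independent copies of $Y_j$.

We claim that, for $0\le j\le J$ and with probability at least $7/8$, $Y_j$ is within
$$r_j=(3\ln\Lambda)^j\Lambda^{1/\theta+1/2-\zeta j}$$
of a constant. For $j=0$, this is Chebyshev's inequality. Assume the claim for some $j<J$. Then $Y'_{j+1}$ is within $r_jR^{-1/2}\ln\Lambda$ of a constant, except with probability $\pi_\Lambda$.

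Apply Lemma 2 with $\mathcal L=(\Lambda^j,\Lambda^{j+1}]$ and $u=\Lambda^{1/\theta-\zeta j}$. By (5), $Y_{j+1}-Y'_{j+1}$ is within $u$ of a constant, except with probability $C\Lambda^{-1}\ln\Lambda$. Since $\zeta\le1/2$, we have $r_jR^{-1/2}\ln\Lambda+u\le r_{j+1}$. This proves the claim.

*Last level.* For large $\Lambda$, both $r_J$ and $Js/\Lambda$ are at most $s/12$. We have just seen that $Y'_J$ is within $r_J$ of a constant, except with probability $\pi_\Lambda\le q$. Now apply Lemma 2 with $\mathcal L=(\Lambda^{J-1},\infty)$ and $u=s/12$. It shows that $M_J^\circ(X_1,\dots,X_B)-Y'_J$ is within $s/12$ of a constant, except with probability
$$C\Lambda(H/\Lambda^2)^{1-\alpha}V(s)\le C\Lambda^3q.\qquad∎$$

## 5 Proofs

### 5.1 Expansion of the variogram

For deterministic $(m,\omega)$, let $T(h)=\mathbb E\hat T(h)$.

**Lemma 4.** *Let $1\le m\le\zeta J-3/\theta$, let $\omega=1$ if $p=2$, and let $\Lambda$ be large. There are numbers $t_0$ and $t_{k,j}$ such that, for all integers $H\le h\le4^DH$,*
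$$\Big|T(h)-t_0-\sum_{k=1}^N\sum_{j=0}^{N^2}t_{k,j}\,(h/H)^{-k(\alpha-1)-j}\Big|\le C\Lambda^4qH^{-\beta}. \tag{6}$$
*Moreover, $|t_{1,0}|\ge q/\Lambda$.*

*Proof.* **Derivatives of $F$.** All directions below have sup norm at most one. A derivative of $g$ of order $k$ is bounded by $C_k(\Lambda^2/s)^{k-1}$. To see this, put one derivative on the 1-Lipschitz function $\operatorname{mid}$ and the others on the density of $(s/\Lambda)W$. Each of the latter costs a factor of order $R\Lambda/s$.

By the chain rule, bounds of this form are preserved under composition, so they hold for $M$. Hence derivatives of $F$ of order $k$ are bounded by $C_k(\Lambda^2/s)^k$.

For $1\le u,v\le B$, let $\mathbf e_u\in\mathbb R^B\times\mathbb R^B$ be the indicator of the last $u$ coordinates of the first block. Let $\mathbf e'_v$ be the indicator of the first $v$ coordinates of the second block. On smooth functions that are bounded together with all their derivatives, define
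$$\mathcal D_{u,v}G(z)=\sigma^2\partial_{\mathbf e_u}\partial_{\mathbf e'_v}G(z)+\int\big[G(z+x\mathbf e_u+x\mathbf e'_v)-G(z+x\mathbf e_u)-G(z+x\mathbf e'_v)+G(z)\big]\nu(dx).$$
For an array $w$, put $\mathcal D[w]=\sum_{u,v}w(u,v)\mathcal D_{u,v}$.

In an iterated difference of $F$, a difference of step $x$ costs a factor $C\min(1,|x|\Lambda^2/s)$. Since $V(s/\Lambda^2)\le\Lambda^4V(s)$, we get for $k\le N$
$$\|\mathcal D[w_1]\cdots\mathcal D[w_k]F\|_\infty\le C\prod_{i=1}^k\big(\Lambda^4V(s)\|w_i\|_1\big). \tag{7}$$

**Interpolation with independent blocks.** The intervals meeting both $[1,B]$ and $[h+1,h+B]$ are $[B+1-u',h+v']$ with $u',v'\ge1$. Grouping them by their traces on the two blocks gives the weights
$$w_h(u,v)=\sum_{u'\wedge B=u,\ v'\wedge B=v}b_{h-B+u'+v'},\qquad\|w_h\|_1\le CH^{1-\alpha}.$$

By (4), the pair of blocks of $X$ is distributed as $Z(1)$ for a Lévy process $Z$ in $\mathbb R^{2B}$. Let $Z'$ be an independent Lévy process whose two blocks have the same marginal laws as those of $Z$ but are independent. In the Lévy–Khintchine formula, only the intervals meeting both blocks contribute differently to $Z$ and $Z'$. The drifts and compensators cancel, being linear in the direction. The difference of the two generators is therefore $\mathcal D[w_h]$.

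We interpolate in the manner of [10]. By Itô's formula, the $k$-th derivative of $t\mapsto\mathbb EF(Z(t)+Z'(1-t))$ on $[0,1]$ is
$$\mathbb E\,\mathcal D[w_h]^kF\big(Z(t)+Z'(1-t)\big).$$
Taylor's formula and (7) give
$$T(h)=\sum_{k<N}\frac1{k!}\,\mathbb E\,\mathcal D[w_h]^kF(Z'(1))+O\big((\Lambda^4q)^N\big). \tag{8}$$
The law of $Z'(1)$ does not depend on $h$. The remainder is $O(\Lambda^4qH^{-\beta})$, because $\Lambda^4q\le\Lambda^{-1}$ and $\Lambda^{1-N}=H^{-J}$.

**Expansion of the weights.** Replacing $b_\ell$ by $c_a\ell^{-1-\alpha}$ changes $w_h$ by $O(H^{1-\alpha-\beta})$ in $\ell^1$ norm. Say that $(u,v)$ has type $i\in\{0,1,2\}$ if exactly $i$ of its coordinates equal $B$. After the replacement, an entry of type $i$ equals $c_a\chi_i(h+u+v-B)$, where
$$\chi_i(x)=\sum_{k_1,\dots,k_i\ge0}(x+k_1+\dots+k_i)^{-1-\alpha}=\frac1{\Gamma(1+\alpha)}\int_0^\infty\frac{t^\alpha\mathrm e^{-xt}}{(1-\mathrm e^{-t})^i}\,dt .$$
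Expanding $(t/(1-\mathrm e^{-t}))^i$ at $0$ yields
$$\chi_i(x)=\sum_{j<N}c_{i,j}x^{i-1-\alpha-j}+O(x^{i-1-\alpha-N}),\qquad c_{2,0}=\frac1{\alpha(\alpha-1)} .$$
Next expand these powers around $x=h$. We have $|u+v-B|\le B=H/\Lambda$, and there are at most $2B^{2-i}$ entries of type $i$. As $\Lambda^{-N}\le H^{-\beta}$, we obtain
$$\Big\|w_h-\sum_{j<N}(h/H)^{1-\alpha-j}w^{(j)}\Big\|_1\le CH^{1-\alpha-\beta}.$$
The arrays $w^{(j)}$ do not depend on $h$ and satisfy $\|w^{(j)}\|_1\le CH^{1-\alpha}\Lambda^{-j}$. The only non-zero entry of $w^{(0)}$ is at $(B,B)$.

Inserting this in (8) and using (7) proves (6), with
$$t_{1,0}=\frac{c_aH^{1-\alpha}}{\alpha(\alpha-1)}\,\mathbb E\,\mathcal D_{B,B}F(Z'(1)).$$

**The leading coefficient.** Put $y=(M(x)-M(x'))/s$. Since $M$ commutes with translations,
$$-\mathcal D_{B,B}F(x,x')=\frac{\sigma^2}{s^2}\varphi_\omega''(y)+\int\big[\varphi_\omega(y+z/s)+\varphi_\omega(y-z/s)-2\varphi_\omega(y)\big]\nu(dz). \tag{9}$$
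This is bounded in modulus by $CV(s)\le Cs^{-p}\ln\Lambda$.

Suppose that $|y|\le1/2$. If both $y\pm z/s$ lie in $[-1,1]$, the integrand equals $\omega z^2/s^2$. Otherwise it is at least $\omega/2-\omega/4$. So it is non-negative, and it is at least $1$ when $|z|\ge3s$. Thus (9) is at least
$$\omega\sigma^2s^{-2}+\nu(|z|\ge3s)\ge cs^{-p}.$$
The last bound holds in each case of (A-1) once $s\le1/(6K)$.

By Lemma 3, at $Z'(1)$ the event $|y|>1/2$ has probability at most $C\Lambda^{-2}$. Hence, for large $\Lambda$, $|t_{1,0}|\ge cH^{1-\alpha}s^{-p}\ge q/\Lambda$. ∎

### 5.2 The upper bound

**Lemma 5.** *The estimators $\tilde\alpha$ and $\tilde p$ converge in probability to $\alpha$ and $p$, uniformly over the models considered in Section 4.*

*Proof.* Put $\bar a(h)=\sum_{j<h}a_j$ and
$$\Psi(u)=\frac{\sigma^2u^2}2+\int(1-\cos ux)\,\nu(dx)\le\frac{Ku^2}2.$$
By (4), $X_h-X_0$ is the difference of two independent copies of $\gamma(\bar a(h))$. Hence $\mathbb E\cos(u(X_h-X_0))=\exp(-2\bar a(h)\Psi(u))$. For large $n$, this exceeds $n^{-1/8}$ on $[0,U_n]$.

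The map $x\mapsto\ln(n^{-1/8}\vee x)$ is $n^{1/8}$-Lipschitz. So Lemma 1 gives, for $h\le4h_n$, $1\le U\le U_n$ and large $n$,
$$\mathbb E\big|\hat G(h,U)-2\bar a(h)\bar\Psi(U)\big|\le n^{-1/4},\qquad\bar\Psi(U)=\frac{\sigma^2U^2}6+\int\Big(1-\frac{\sin Ux}{Ux}\Big)\nu(dx).$$
The function $\bar\Psi(U)$ is comparable to $V(1/U)$, so $cU^p\le\bar\Psi(U)\le CU^p\ln(\mathrm eU)$. By (A-2), $c\le\bar a(h_n)\le C$ and, uniformly as $h\to\infty$,
$$\bar a(2h)-\bar a(h)\sim\frac{c_a(1-2^{1-\alpha})}{\alpha(\alpha-1)}\,h^{1-\alpha}.$$
Both claims follow. ∎

*Proof of Theorem 1.* Fix $J$, and suppose first that $1/J\le\beta\le J$.

**Tuning parameters.** Let $\mathcal P$ be the set of pairs $(m,\omega)$ such that
$$\max(1,\zeta J-3/\theta-3)\le m\le\zeta J-3/\theta,$$
with $\omega=1$ if $p=2$, and $\omega=0$ if $\kappa>1+1/(J+1)$. This deterministic set has at most $8$ elements. By Lemma 5, the event
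$$\Omega_n=\Big\{|\tilde\alpha-\alpha|\le\tfrac\theta8,\ \ |\tilde\zeta-\zeta|\le\tfrac1J,\ \ |\tilde\kappa-\kappa|\le\tfrac1{J+1},\ \ |\tilde p-p|\le4-2\alpha_+\Big\}$$
has probability tending to one uniformly. On $\Omega_n$, the pair chosen in Step 1 belongs to $\mathcal P$.

Fix a pair in $\mathcal P$ and one of the values $\Lambda=\Lambda_k$. Then $H$ is of order $n^{k/J}=o(n)$.

**Stability of the fit.** Let $y_i$ be the sum approximating $T(2^iH)$ in (6), and put $\mathcal E=\max_{i<2D}|\hat T_i-y_i|$. Write $\hat\alpha=\hat\alpha(\Lambda)$ and work on $\Omega_n$. Then $\alpha$ is a candidate in Step 3, and $|\hat\alpha-\alpha|\le\theta/4$.

Since $P_\alpha(\tau)y=0$, the minimum in Step 3 is at most $C\mathcal E$. It follows that $|(P_{\hat\alpha}(\tau)y)_i|\le C\mathcal E$ for $0\le i<D$. The operator $\Pi_\alpha(\tau)$ has degree $D-1$ and annihilates every term of $y$ except the one with coefficient $t_{1,0}$. Applying it gives, with $z=2^{1-\alpha}$,
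$$\big|t_{1,0}\,\Pi_\alpha(z)\,\Pi_{\hat\alpha}(z)\,(z-2^{1-\hat\alpha})\big|\le C\mathcal E .$$
Every root of $\Pi_\alpha$ or $\Pi_{\hat\alpha}$ is either $1$ or of the form $2^{-x}$ with $x\ge\alpha-1+3\theta/4$. Hence $|\Pi_\alpha(z)\Pi_{\hat\alpha}(z)|\ge c$. By Lemma 4,
$$|\hat\alpha-\alpha|\le C\Lambda^5H^{-\beta}+\frac{C\Lambda}q\max_{i<2D}|\hat T_i-\mathbb E\hat T_i| . \tag{10}$$

**Stochastic error.** Lemma 1 applies to $\hat T(h)$ with $w=h+B$. By Lemma 3, each summand has second moment at most $\omega+C\Lambda^3q$. Thus
$$\operatorname{Var}\hat T_i\le C\,\frac Hn\,(\omega+\Lambda^3q).$$
From (5), the lower bound on $m$ and the identity $\alpha-p\zeta=\kappa$, we get
$$q\ge cH^{1-\kappa}\Lambda^{-7-6/\theta}.$$
If $\omega=1$, then $H^{1-\kappa}\ge\Lambda^{-1}$. So $\omega\le C\Lambda^{8+6/\theta}q$ in both cases. The last term of (10) therefore has second moment at most
$$C\Lambda^{17+12/\theta}H^\kappa/n\le C\Lambda^{29/\theta}H^\kappa/n .$$

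Note that $\Lambda_k\le Cn^{1/J}$. We apply Markov's inequality and a union bound over $\mathcal P$ and $k$. With probability tending to one uniformly, $\Omega_n$ holds and
$$|\hat\alpha(\Lambda_k)-\alpha|\le n^\eta\big(n^{-\beta k/J}+n^{(\kappa k/J-1)/2}\big),\qquad1\le k<J. \tag{11}$$

**Choice of the scale.** Let $k^*=\lceil J/(2\beta+\kappa)\rceil$. Since $\beta\ge1/J$, we have $k^*<J$. For $l\ge k^*$, the second term in (11) dominates, so $|\hat\alpha(\Lambda_l)-\alpha|\le2v_l$. As $(v_l)$ is increasing, $\hat k\le k^*$. Therefore
$$|\hat\alpha_n^{(J)}-\alpha|\le6v_{k^*}\le6n^{-\rho+\eta+2/J}.$$

It remains to remove the restriction on $\beta$. If $\beta>J$, then (A-2) also holds with $\beta=J$, and this lowers $\rho$ by at most $1/(2J)$. If $\beta<1/J$, then $\rho<1/J$, while the error is always less than $1$. So, for each $J$,
$$\mathbb P\big(|\hat\alpha_n^{(J)}-\alpha|>n^{-\rho+18/(\theta J)}\big)\to0$$
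uniformly over all the models of the theorem. By a diagonal argument, this remains true along some sequence $J_n\to\infty$. Take $\hat\alpha_n=\hat\alpha_n^{(J_n)}$ and $\varepsilon_n=18/(\theta J_n)$. ∎

### 5.3 The lower bound

The hypotheses (3) have the usual shape of [7, 9]. The difficulty is that infinitely many small jumps change their intensity. We show that these jumps are masked by a Gaussian vector, which can be extracted from the sample even when $\sigma=0$.

From now on, constants may depend on $\alpha,\beta,\varepsilon,K$ and $\gamma$. Intervals are subintervals of $[1,n]$ unless stated otherwise. We write $d_{TV}$ for the total variation distance between laws. For weights $w=(w_I)$ and independent copies $\gamma_I$ of $\gamma$, put
$$X^w=\sum_I\gamma_I(w_I)\mathbf 1_I\in\mathbb R^n .$$
Let $\gamma^{s}_I$ denote independent centered Lévy processes with Gaussian variance $\sigma^2$ and Lévy measure $\nu$ restricted to $[-s,s]$.

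**Lemma 6.** *Let $Y$ be a standard Gaussian vector, independent of the $\gamma^s_I$. Let $e_I\ge0$. Let $h_I$ be vectors of Euclidean norm at most $1/s$, with $\langle h_I,h_{I'}\rangle=0$ whenever $I\cap I'=\emptyset$. Then*
$$d_{TV}\Big(Y,\ Y+\sum_I\gamma_I^s(e_I)h_I\Big)\le V(s)\Big(\sum_{I\cap I'\neq\emptyset}e_Ie_{I'}\Big)^{1/2}.$$

*Proof.* Put $Z(t)=\sum_I\gamma_I^s(te_I)h_I$ and $f_I(x)=\exp(x\langle h_I,Y\rangle-x^2|h_I|^2/2)$. Let $G$ be smooth, with bounded derivatives and $|G|\le1$. For fixed $z$,
$$\mathbb EG(Y+z+xh_I)=\mathbb E[G(Y+z)f_I(x)].$$
Apply this identity and its derivatives at $x=0$ to the generator of $Z$, conditionally on $Z(t)$. This gives
$$\frac d{dt}\mathbb EG(Y+Z(t))=\mathbb E\Big[G(Y+Z(t))\sum_Ie_IS_I\Big],$$
where, the integral converging in $L^2$,
$$S_I=\frac{\sigma^2}2f_I''(0)+\int_{|x|\le s}\big(f_I(x)-1-xf_I'(0)\big)\nu(dx).$$
Since $\mathbb Ef_I(x)f_{I'}(x')=\exp(xx'\langle h_I,h_{I'}\rangle)$, we have
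$$\mathbb ES_IS_{I'}=\sum_{k\ge2}\frac{c_k^2}{k!}\langle h_I,h_{I'}\rangle^k,$$
where $c_k$ is the $k$-th cumulant of $\gamma_I^s(1)$. We have $|c_k|\le s^kV(s)$. So this expectation is at most $V(s)^2$, and it vanishes for disjoint intervals. We conclude by the Cauchy–Schwarz inequality and integration over $t\in[0,1]$. ∎

**Lemma 7.** *Assume case (a) or (b) of (A-1). Let $1\le L\le2n$, and suppose that $w_I\ge\frac12|I|^{-1-\alpha}$ for all $I$. There is $s>0$ with*
$$L^{1-\alpha}V(s)\le n^{o(1)}L^{1-\kappa} \tag{12}$$
*such that the following assertions hold, uniformly in $L$ and $w$.*

1. *The vector $X^w$ is within $O(1/n)$ in total variation of a vector $X^\flat+\Phi Y$. Here $\Phi$ is a random linear map, and $Y=(Y_I)$ is standard Gaussian and independent of $(X^\flat,\Phi)$.*
2. *With probability $1-O(1/n)$, for every $I$ with $|I|\le2L$ there is a vector $h_I$ with $\Phi h_I=\mathbf 1_I$ and $|h_I|\le1/s$. It is supported on the coordinates indexed by subintervals of $I$.*

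*Proof.* **Case (b).** Take for $\Phi Y=\sigma\sum_Iw_I^{1/2}Y_I\mathbf 1_I$ the Brownian part of $X^w$. Fix $I=\{i+1,\dots,j\}$. For a set $A\subset\{i,\dots,j\}$, let $E_A$ be the average of $\mathbf 1_{[1,t]}$ over $t\in A$.

Suppose that $A$ and $A'$ have at least $2^k$ elements each, and that $A\cup A'$ has diameter at most $2^{k+1}$. In the sum
$$E_{A'}-E_A=\frac1{|A||A'|}\sum_{t\in A,\ t'\in A'}\big(\mathbf 1_{[1,t']}-\mathbf 1_{[1,t]}\big),$$
each non-zero term is $\pm\mathbf 1_{I'}$, with $I'\subset I$ and $|I'|\le2^{k+1}$. Each $I'$ occurs at most twice. Hence $E_{A'}-E_A=\Phi h$, where $h$ has the required support and
$$|h|^2\le\frac{C2^{k(1+\alpha)}}{|A||A'|}\le C2^{k(\alpha-1)} .$$

Let $2^r\le|I|<2^{r+1}$. Put $A_k=\{i,\dots,i+2^k-1\}$ and $A'_k=\{j-2^k+1,\dots,j\}$. Telescope $\mathbf 1_I=E_{A'_0}-E_{A_0}$ along the chain $A_0,\dots,A_r,A'_r,\dots,A'_0$. This gives $|h_I|\le CL^{(\alpha-1)/2}$. We may thus take $s=cL^{-(\alpha-1)/2}$. Then (12) follows from $V(s)\le K/s^2$ and $\kappa=1$.

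**Case (a).** By symmetry, assume that the lower bound on $\nu$ holds on $(0,1/K)$. For small $u>0$, let $\pi$ be the law $\mathcal N(0,(u/\ln n)^2)$ conditioned on $[-u,u]$. Put
$$\nu_0(dy)=\frac1{8K}\,y^{-1-p}\,\mathbf 1_{[2u,1/(2K)]}(y)\,dy,\qquad\lambda=\nu_0(\mathbb R).$$
If $y\ge2u$ and $|x-y|\le u$, then $y^{-1-p}\le4x^{-1-p}$. Hence $\nu_0*\pi\le\nu$. So $\gamma_I(w_I)$ has an independent compound Poisson summand with intensity $w_I\,\nu_0*\pi$.

Call $I$ *open* if this summand has a jump. Intervals are open independently, with probabilities $1-\mathrm e^{-\lambda w_I}$. Separate the $\pi$-distributed part of the first jump of each open interval. This gives
$$X^w=X^\flat+\sum_{I\text{ open}}\epsilon_I\mathbf 1_I,$$
where the $\epsilon_I$ are i.i.d. with law $\pi$, independent of $X^\flat$ and the set of open intervals jointly. Removing the conditioning in $\pi$ costs at most $2n^2\mathrm e^{-(\ln n)^2/2}$ in total variation. This proves assertion 1, with
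$$\Phi Y=\frac u{\ln n}\sum_{I\text{ open}}Y_I\mathbf 1_I .$$

Suppose that, with probability $1-O(1/n)$, every interval of length at most $2L$ is a disjoint union of at most $k$ open intervals. Then assertion 2 holds with $s=u/(\sqrt k\ln n)$. We now choose $\lambda$, which determines $u$, and find $k$. For both choices below, $u^{-p}\le C\lambda$ and $\ln(1/s)=O(\ln n)$. Hence
$$V(s)\le C\lambda k^{p/2}(\ln n)^3. \tag{13}$$

*Suppose that $p\le2(\alpha-1)$.* Take $\lambda=4\ln n$. All singletons are open with probability at least $1-1/n$, so $k=2L$ is allowed. Since $\kappa=\alpha-p/2$, (13) gives (12).

*Suppose that $p>2(\alpha-1)$.* We use a hierarchy of the kind found in long-range percolation [2]. Put $Q=\exp\sqrt{\ln n}$ and $\lambda=L^{\alpha-1}Q^3$.

Consider an interval of length $\ell\le2L$. Deleting between $0$ and $\lfloor\ell/Q\rfloor$ points at each end produces at least $\ell^2/Q^2$ distinct intervals. The probability that none of them is open is at most
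$$\exp\big(-\lambda\ell^{1-\alpha}/(2Q^2)\big)\le\mathrm e^{-Q/4}.$$
Outside an event of probability $n^2\mathrm e^{-Q/4}=O(1/n)$, every such interval therefore splits into an open interval and at most two intervals of length at most $\ell/Q$.

Repeat the splitting on the remaining pieces. After $\lfloor\sqrt{\ln n}\rfloor+1$ rounds nothing remains. Hence $k=2^{\sqrt{\ln n}+1}=n^{o(1)}$ is allowed. Since $\kappa=1$, (13) again gives (12). ∎

*Proof of Theorem 2.* The sequence $a$ satisfies (A-2) with $c_a=1$. For $a'$, take $c_{a'}=L_0^\delta$, which tends to $1$. The quantity $|\ell^{1+\alpha+\delta}b'_\ell-L_0^\delta|$ vanishes for $\ell\ge L_0$. For $\ell<L_0$, it is at most
$$L_0^\delta\,\delta\ln(L_0/\ell)\le C\delta L_0^\beta\ell^{-\beta}\le Cn^{-\varepsilon}\ell^{-\beta}.$$
This proves the first assertion.

**Reduction to one scale.** We pass from $b'$ to $b$ in $O(\ln n)$ steps, indexed by $L=L_0,2L_0,4L_0,\dots$ Step $L$ replaces $b'_\ell$ by $b_\ell$ for $L<\ell\le2L$. The first $L\ge n$ is the last step, and it treats all $\ell>L$.

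By (4), the sample before a step has the law of $X^w$. Here $w_I$ is the total weight of the intervals of $\mathbb Z$ whose trace on $[1,n]$ is $I$. After the step, the weights are $w+e$ with $e_I\ge0$. We have $e_I=0$ for $|I|>2L$, and $\sum_{I\ni t}e_I$ does not depend on $t$. With $\delta'=C\delta\ln n$ and $n$ large, we also have, for all intervals $I$,
$$w_I\ge\tfrac12|I|^{-1-\alpha},\qquad e_I\le\delta'w_I,\qquad\sum_{I':\,I'\cap I\ne\emptyset}e_{I'}\le\delta'(L+|I|)L^{-\alpha}. \tag{14}$$

The first bound holds because $b'_\ell\ge b_\ell/2$ for $\ell\le n$. The other two use $0\le b_\ell-b'_\ell\le\delta b_\ell\ln\ell$. For the third, multiply this inequality by $\ell+|I|$ and sum over $\ell>L$.

For the second, note that the weight of $I$ under $b$ is
$$b_{|I|},\qquad\sum_{\ell\ge|I|}b_\ell\qquad\text{or}\qquad\sum_{\ell\ge n}(\ell-n+1)b_\ell,$$
according as $I$ contains none, one or both of the points $1$ and $n$. Inserting the factor $\ln\ell$ multiplies each of these by at most $C\ln n$. So the weights under $b$ and $b'$ differ by a relative amount $O(\delta\ln n)$, and both $w$ and $w+e$ lie between them.

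In particular, (14) with $I=[1,n]$ gives
$$\sum_Ie_I\le3\delta'nL^{-\alpha},\qquad\sum_I\frac{e_I^2}{w_I}\le3\delta'^2nL^{-\alpha}. \tag{15}$$

**One step in cases (a) and (b).** Take $s$ from Lemma 7 and put $q_L=L^{1-\alpha}V(s)$. In law,
$$X^{w+e}=X^w+Z^{\rm big}+Z^{\rm small}+\mu\mathbf 1_{[1,n]},$$
with independent summands. Here $Z^{\rm small}=\sum_I\gamma_I^s(e_I)\mathbf 1_I$, and $Z^{\rm big}$ collects the added jumps of modulus above $s$. The drift is a constant vector because $\sum_{I\ni t}e_I$ does not depend on $t$. Convolution does not increase $d_{TV}$, so we may bound the effects of $Z^{\rm big}$ and $Z^{\rm small}$ on $X^w$ separately.

Let $\bar\nu=\nu(|x|>s)\le V(s)$. Adding $Z^{\rm big}$ changes the mean of the Poisson number of large jumps on $I$ from $w_I\bar\nu$ to $(w_I+e_I)\bar\nu$. The conditional law given these numbers does not change. For products of Poisson laws with means $(x_I)$ and $(x'_I)$, the Hellinger bound reads $d_{TV}^2\le\sum_I(\sqrt{x_I}-\sqrt{x'_I})^2$. By (15),
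$$d_{TV}(X^w,X^w+Z^{\rm big})\le\delta'(\bar\nu\,nL^{-\alpha})^{1/2}\le\delta'(n/L)^{1/2}q_L^{1/2}. \tag{16}$$

For $Z^{\rm small}$, replace $X^w$ by $X^\flat+\Phi Y$ and condition on $(X^\flat,\Phi)$. On the event in assertion 2 of Lemma 7,
$$\Phi Y+Z^{\rm small}=\Phi\Big(Y+\sum_I\gamma_I^s(e_I)h_I\Big).$$
The vectors $h_I$ of disjoint intervals have disjoint supports. So Lemma 6, (14) and (15) give
$$d_{TV}(X^w,X^w+Z^{\rm small})\le3\delta'(n/L)^{1/2}q_L+O(1/n).$$
By (12) and $\kappa\ge1$, the two bounds together yield
$$d_{TV}\big(X^{w+e},X^w+\mu\mathbf 1_{[1,n]}\big)\le n^{o(1)}\delta\,(n/L^\kappa)^{1/2}+O(1/n). \tag{17}$$

**One step in case (c).** The seed is a compound Poisson process with drift, and $\kappa=\alpha$. Put all the jumps in $Z^{\rm big}$. The first inequality in (16), with $\bar\nu\le K$, gives (17).

**Summing the steps.** We have $\delta(n/L_0^\kappa)^{1/2}\le n^{-\varepsilon}$. Summing (17), the sample under $(\gamma,a)$ is within $n^{-\varepsilon+o(1)}+O(n^{-1}\ln n)$ of the sample under $(\gamma,a')$ shifted by a constant. Adding the drift $\mu_nt$ to the seed shifts the latter sample by $\mu_n\sum_ja'_j$. A suitable $\mu_n$ therefore produces the required constant. ∎

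### 5.4 Proof of Proposition 1

Let $w$ and $w+e$ be the weights of the sample under $a'$ and $a$. The argument leading to (15) applies with $L=L_0$ and all lengths changed at once. It gives
$$\sum_I\frac{e_I^2}{w_I}\le C(\delta\ln n)^2nL_0^{-\alpha}\to0.$$

Put $Q_I=\sum_{t,u\in I}Q_{tu}$, $c_2=\operatorname{Var}\gamma(1)$ and $c_4=\int x^4\nu(dx)$. The row sums of $(Q_{tu})$ vanish, so we may center $X$. Then
$$\mathbb E_a\mathcal Q-\mathbb E_{a'}\mathcal Q=c_2\sum_Ie_IQ_I.$$
The variance of $\mathcal Q$ is the sum of its variance under the Gaussian law with the same covariance and a fourth cumulant term. Under both models, the latter is at least $c_4\sum_Iw_IQ_I^2$. By the Cauchy–Schwarz inequality, the ratio in the statement is at most $c_2^2c_4^{-1}\sum_Ie_I^2/w_I$. ∎

## 6 Conclusion

Under (A-1) and (A-2), the minimax exponent for the memory parameter depends on the seed only through its activity index, and it can be attained adaptively. Three questions remain open.

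- We have not identified the factor $n^{o(1)}$. The constants in Section 2.3 are large, and the estimator is meant to establish the rate rather than for moderate samples.
- Assumption (A-2) bears on the increments of the trawl sequence, as the condition of [9] bears on a density. The lower bound carries over to the larger classes defined by an expansion of $a_j$ itself, such as the one used in [4]. We have not proved the upper bound for those classes.
- The mixed Poisson and binomial seeds of [3, 4] are not Lévy processes. The variables in (4) are then dependent, and these seeds are not covered.
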